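\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,a4wide,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bj}{\mathbf{j}}

\title{\Large\bf Necessary and sufficient conditions for hysteresis stabilization of Lipschitz jump-diffusions, with rank tests for quantum systems}
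\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when finitely many jump-diffusion equations with globally Lipschitz coefficients can be combined by a hysteresis law, with one open region per subsystem, so that a target point is almost surely globally asymptotically stable for every initial mode. This is possible if and only if one subsystem is locally asymptotically stable in probability and each neighbourhood of the target can be reached by switching, with a probability bounded away from zero over initial states. The law can then be chosen to switch finitely often almost surely. This replaces the two Lyapunov hypotheses in a theorem of Liang and Guo by exact conditions and removes its no-crossing assumption on the jumps. For finite-dimensional stochastic master equations, and laws in which one region contains all states supported in the target subspace, the conditions reduce to two rank tests and imply exponential convergence. The same tests yield a clocked law with any prescribed dwell time, which converges exponentially even when the initial state is unknown.
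\end{abstract}

\section{Introduction}

A hysteresis law keeps the current subsystem active until the state leaves a region assigned to it. The regions overlap, which prevents chattering \cite{MMG}, and the only memory of the controller is the index of the active subsystem. In stochastic problems such a law can join a local stabilizer to a mechanism that brings escaping trajectories back \cite{MvH}.

For jump-diffusion stochastic differential equations (SDEs), Liang and Guo \cite[Theorem 3.6]{LG} obtain global asymptotic stability (GAS) with finitely many switches from three assumptions. One subsystem has a local $C^2$ Lyapunov function. A second $C^2$ function can be made to decrease at a uniform rate outside a ball by a suitable choice of subsystem. Finally, jumps never cross a switching surface. These assumptions are only sufficient, and the last one ties the jump coefficients to the regions being designed.

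For deterministic systems, asymptotic controllability is known to give stabilizing patchy and hybrid feedbacks \cite{AB,PGT}, built on locally finite families of patches. Converse Lyapunov theorems for open-loop stabilizability of controlled diffusions are given in \cite{Ces}. The present problem has further constraints: each subsystem has only one region, jumps may lead anywhere, and switching has to stop.

Our second subject is the stochastic master equation (SME) of a continuously monitored quantum system; see \cite{review} for a survey. The switching schemes of \cite{GT,LGT,LG} rely on linear Lyapunov functions to bring the state towards the target. In discrete time, Amini, Bompais and Pellegrini \cite{ABP} proved exponential selection and feedback stabilization of minimal invariant subspaces, assuming identifiability and no transient part. Benoist, Greggio and Pellegrini \cite{BGP} extended the selection result to general instruments. For non-demolition measurements with Hamiltonian feedback, Liang and Dong \cite{LD} use the absence of a common invariant subspace as one of their hypotheses. Dwell-time constraints and mismatched initial states are left as open directions in \cite{LG}.

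The results of this paper are the following.
\begin{enumerate}
\item \textbf{Well-posedness.} For Lipschitz SDEs and finite-dimensional SMEs, the switching times of a hysteresis law (Definition~\ref{def:law}) do not accumulate, even if jumps cross the switching surfaces (Theorem~\ref{thm:well}).
\item \textbf{Exact conditions for stabilization.} In the same two models, local stability of one subsystem and uniform reachability are necessary and sufficient for hysteresis stabilization of a point. They are also necessary and sufficient for a compact target, among laws in which one region contains the target (Theorem~\ref{thm:main}). The conditions are strictly weaker than those of \cite{LG} (Corollary~\ref{cor:LG} and Remark~\ref{rem:strict}).
\item \textbf{Rank tests for quantum stabilization.} For SMEs and a target subspace, the two conditions together are equivalent to two linear-algebraic tests. These give exponential convergence and, with a clock in the controller, allow any dwell time and an unknown initial state (Theorem~\ref{thm:quantum}).
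\end{enumerate}

Several ideas are borrowed. That switching costs produce hysteresis is classical in optimal switching \cite{BO}. The argument by repeated capture attempts is that of \cite{MvH,LG}. The observable space of a quantum filter is due to van Handel \cite{vH}; see also \cite{GPT}. Square-root Lyapunov functions over a long measurement window are used in \cite{ABP,BGP}, and comparison with a full-rank filter in \cite{BGP}. The main new step combines countably many discounted switching problems into $m$ continuous proper Lyapunov functions. The resulting law is defined through value functions and is less explicit than the law of \cite{LG}.

\subsection{Preliminaries: Switched stochastic differential equations}

Let $[m]=\{1,\dots,m\}$ and let $(\Omega,\mathscr F,(\mathscr F_t),\PP)$ satisfy the usual conditions. It carries independent $(\mathscr F_t)$-Brownian motions $W^k$ and Poisson random measures $N^k$ of intensity $\dd t\,\mathfrak m(\dd z)$, with $\mathfrak m$ a $\sigma$-finite measure on $\R$. In the \emph{classical model}, subsystem (or mode) $k\in[m]$ is
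\begin{equation}\label{eq:sde}
\dd X_t=f_k(X_{t-})\dd t+g_k(X_{t-})\dd W^k_t+\int h_k(X_{t-},z)\tilde N^k(\dd t,\dd z),
\end{equation}
where $\tilde N^k$ is the compensated measure, $\int|h_k(0,z)|^2\mathfrak m(\dd z)<\infty$, and
\[
|f_k(x)-f_k(y)|^2+|g_k(x)-g_k(y)|^2+\int|h_k(x,z)-h_k(y,z)|^2\mathfrak m(\dd z)\le c_0|x-y|^2 .
\]
The state space $E$ is $\R^d$, or a closed subset invariant under all subsystems. We write $\PP^k_x$, $P^k_t$ and $\Ac_k$ for the law, semigroup and generator of subsystem $k$.

A \emph{switching signal} consists of stopping times $0=\tau_0\le\tau_1\le\dots\le\infty$ and $\mathscr F_{\tau_n}$-measurable modes $k_n$. The state follows subsystem $k_n$ from $\tau_n$ up to and including $\tau_{n+1}$, and $u_t:=k_n$ for $t\in[\tau_n,\tau_{n+1})$. The signal is \emph{admissible} if $\tau_n\to\infty$ almost surely.

\begin{definition}\label{def:law}
A \emph{hysteresis law} consists of relatively open sets $\Theta_1,\dots,\Theta_m\subset E$ and closed sets $\Gamma_k\subset\Theta_k$ with $\bigcup_k\Gamma_k=E$. From an initial pair $(x,k_0)$ it generates the signal
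\[
\tau_{n+1}=\inf\{t\ge\tau_n:X_t\notin\Theta_{k_n}\},\qquad k_{n+1}=\min\{k:X_{\tau_{n+1}}\in\Gamma_k\}.
\]
The number of switches is $\mathsf N=\#\{n\ge1:\tau_n<\infty\}$.
\end{definition}

The sets $\Gamma_k$ only specify the choice of the next mode. Every finite open cover of $E$ admits such sets. By right continuity, each switch changes the mode, and $X_t\in\Theta_{u_t}$.

\subsection{Preliminaries: Switched stochastic master equations}\label{sec:sme}

In the \emph{quantum model}, $E$ is the set of density matrices on $\HH=\mathbb C^d$, with the trace norm. Mode $k$ is given by a Hamiltonian $H_k$, which includes the free Hamiltonian, and by noise operators $L_k,C_k,D_k$. With sums over $A\in\{L_k,C_k,D_k\}$, put
\[
G_k=-\mathrm iH_k-\tfrac12\sum_A A^*A,\qquad \Fc_k(\rho)=G_k\rho+\rho G_k^*+\sum_A A\rho A^* .
\]
Taking $\mathfrak m$ to be Lebesgue measure and omitting the index $k$, the subsystem is
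\begin{align*}
\dd\rho_t={}&\Fc(\rho_{t-})\dd t+\big(C\rho_{t-}+\rho_{t-}C^*-\Tr[(C+C^*)\rho_{t-}]\rho_{t-}\big)\dd W_t\\
&+\int\Big(\frac{D\rho_{t-}D^*}{\Tr(D\rho_{t-}D^*)}-\rho_{t-}\Big)\mathbf 1_{\{0<z<\Tr(D\rho_{t-}D^*)\}}\tilde N(\dd t,\dd z).
\end{align*}
It has a unique strong solution, which stays in $E$ \cite{Pel}.

We use the standard linear representation \cite{BH,BPT}. Let $(Y,J)$ be the canonical process on the space of measurement records, with natural filtration $(\mathscr Y_t)$. Under the reference measure $\Q$, $Y$ is a Brownian motion and $J$ is an independent Poisson process of rate one. Let $\varrho_t=\Phi_t\varrho_0$ solve
\begin{equation}\label{eq:lin}
\dd\varrho_t=\Fc(\varrho_{t-})\dd t+(C\varrho_{t-}+\varrho_{t-}C^*)\dd Y_t+(D\varrho_{t-}D^*-\varrho_{t-})(\dd J_t-\dd t).
\end{equation}
The random linear maps $\Phi_t$ are positive and $\E_\Q\Phi_t=e^{t\Fc}$. For each $\rho\in E$ there is a probability $\PP_\rho$ with density $\Tr(\Phi_t\rho)$ on $\mathscr Y_t$. Under it, $\rho_t=\Phi_t\rho/\Tr(\Phi_t\rho)$ has the law of the subsystem started at $\rho$. Given $\mathscr Y_t$, the increments of the record after time $t$ have law $\PP_{\rho_t}$. The formulas for the density and for $\rho_t$ remain valid when the mode is chosen from the past record, with the corresponding coefficients in \eqref{eq:lin}.

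\section{Well-posedness}

In both models, a subsystem restarted at a stopping time $\tau$ is a c\`adl\`ag strong Markov process relative to $(\mathscr F_{\tau+t})_{t\ge0}$. Estimates under $\PP^k_x$ can therefore be applied conditionally on $\mathscr F_\tau$. Apart from this, the general theory uses only the following facts.

\begin{lemma}\label{lem:P}
In both models, for all $k\in[m]$:
\begin{itemize}
\item[\rm(P1)] $(t,x)\mapsto P^k_tg(x)$ is continuous for every bounded continuous $g$.
\item[\rm(P2)] For $K$ compact and $a>0$, $\sup_{x\in K}\PP^k_x(\sup_{s\le t}|X_s-x|\ge a)\to0$ as $t\to0$.
\item[\rm(P3)] There is a continuous $\ell:E\to\R_+$, independent of $k$ and with compact sublevel sets, such that $\E^k_x\ell(X_\theta)\le\ell(x)+\E^k_x\theta$ for all bounded stopping times $\theta$.
\end{itemize}
\end{lemma}

\begin{proof}
For \eqref{eq:sde}, (P1) and (P2) follow from the usual $L^2$ estimates for Lipschitz equations \cite[Chapter 6]{App}. Linear growth gives $c>0$ with $\Ac_k(1+|x|^2)\le c(1+|x|^2)$ for all $k$. Thus $e^{-ct}(1+|X_t|^2)$ is a supermartingale, and Jensen's inequality gives (P3) with $\ell(x)=c^{-1}\log(1+|x|^2)$.

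In the quantum model take $\ell=0$. The coefficients, jump sizes and jump rate are bounded, so Doob's inequality gives (P2). Finally, $P_tg(\rho)=\E_\Q\,\hat g(\Phi_t\rho)$, where $\hat g(\varrho)=\Tr(\varrho)g(\varrho/\Tr\varrho)$ and $\hat g(0)=0$. The function $\hat g$ is continuous with linear growth on the positive cone, and $(t,\rho)\mapsto\Phi_t\rho$ is continuous in $L^2(\Q)$. This proves (P1).
\end{proof}

\begin{theorem}\label{thm:well}
In both models, every hysteresis law generates an admissible signal from every initial pair.
\end{theorem}

\begin{proof}
Let $K$ be compact. Choose $a>0$ smaller than the distance from $\Gamma_k\cap K$ to $E\setminus\Theta_k$ for every $k$. By (P2) there is $\delta>0$ such that, for $n\ge1$,
\[
\PP(\tau_{n+1}-\tau_n\ge\delta\mid\mathscr F_{\tau_n})\ge\tfrac12\quad\text{on }\{\tau_n<\infty,\ X_{\tau_n}\in K\}.
\]
By the conditional Borel--Cantelli lemma, $\tau_n\to\infty$ almost surely on the event that $X_{\tau_n}\in K$ infinitely often.

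Applying (P3) between successive switches gives $\E\,\ell(X_{\tau_n\wedge t})\le\ell(x)+t$. By Fatou's lemma, $\liminf_n\ell(X_{\tau_n})<\infty$ almost surely on $\{\sup_n\tau_n\le t\}$. On this event $X_{\tau_n}$ visits one of the compact sets $\{\ell\le M\}$, $M\in\mathbb N$, infinitely often. The event is therefore null for every $t$.
\end{proof}

Pasting the solutions of the subsystems thus defines the closed loop for all time. It is pathwise unique and the rule is time-homogeneous, so $(X_t,u_t)$ is a strong Markov process. Its law from $(x,k)$ is denoted by $\PP_{x,k}$.

\section{Stabilization by hysteresis switching}

Fix a nonempty compact target $\Tc\subset E$. Put $\bd(x)=\mathrm{dist}(x,\Tc)$ and $\Lambda_a=\{x\in E:\bd(x)<a\}$.

\begin{definition}
A hysteresis law \emph{stabilizes} $\Tc$, or makes it almost surely GAS, if for every initial mode $k$:
\begin{enumerate}
\item for every $a>0$, $\inf_{x\in\Lambda_\delta}\PP_{x,k}(X_t\in\Lambda_a\ \forall t\ge0)\to1$ as $\delta\to0$;
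\item $\PP_{x,k}(\bd(X_t)\to0)=1$ for every $x\in E$.
\end{enumerate}
The law is \emph{anchored} at $\bj\in[m]$ if $\Tc\subset\Theta_\bj$. The \emph{sample exponent} of a path is $\limsup_{t\to\infty}t^{-1}\log\bd(X_t)$.
\end{definition}

When $\Tc$ is a point, every hysteresis law is anchored at some mode.

\subsection{Design of switching rules and stability analysis}

We consider two conditions, the first of which concerns a given mode $\bj$.
\begin{itemize}
\item[\textbf{L}:] For every $a>0$, $\inf_{x\in\Lambda_\delta}\PP^\bj_x\big(X_t\in\Lambda_a\ \forall t\ge0,\ \bd(X_t)\to0\big)\to1$ as $\delta\to0$.
\item[\textbf{R}:] For every $a>0$ there is $p>0$ such that, from each $x\in E$, some admissible signal makes $X$ enter $\Lambda_a$ with probability at least $p$.
\end{itemize}
Condition \textbf{L} is local asymptotic stability in probability. The signal in \textbf{R} may depend on the whole past, and no bound is imposed on the entrance time.

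Assume \textbf{L} and \textbf{R} until Theorem~\ref{thm:main}. Using \textbf{L}, choose $l>0$ and then $r\in(0,l)$ such that
\begin{align}
\PP^\bj_x(\bd(X_t)\to0)&>\tfrac78\qquad\text{if }\bd(x)\le l,\label{eq:l}\\
\PP^\bj_x(X_t\in\Lambda_l\ \forall t\ge0,\ \bd(X_t)\to0)&\ge\tfrac12\qquad\text{if }\bd(x)\le r.\label{eq:r}
\end{align}
Let $\mathcal C$ be the set of continuous functions $E\to[0,1]$. Fix $\psi\in\mathcal C$ with $\psi=1$ on $\{\bd\le r/2\}$ and $\psi=0$ on $\{\bd\ge r\}$. For $\lambda\in(0,1)$ and $g\in\mathcal C$ define
\[
S^\lambda_kg(x)=\sup_{t\ge0}e^{-\lambda t}P^k_tg(x).
\]
The supremum over $[0,T]$ is continuous by (P1) and is within $e^{-\lambda T}$ of $S^\lambda_kg$. Hence $S_k^\lambda$ maps $\mathcal C$ into itself. It is monotone and nonexpansive in the uniform norm, and $S^\lambda_kg\ge g$. By the contraction principle there is a unique $v^\lambda\in\mathcal C$ with
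\begin{equation}\label{eq:fix}
v^\lambda=\max\Big\{\psi,\ (1-\lambda)\max_{k\in[m]}S^\lambda_kv^\lambda\Big\}.
\end{equation}
One may think of $v^\lambda$ as the best reward for approaching $\Tc$ when time is discounted and each decision costs a fraction $\lambda$ of the reward.

\begin{lemma}\label{lem:one}
As $\lambda\downarrow0$, $v^\lambda\to1$ uniformly on compact sets. If $E$ is compact, this remains true when $p$ in {\rm\textbf{R}} is allowed to depend on $x$.
\end{lemma}

\begin{proof}
Iterating \eqref{eq:fix} from the zero function shows that $v^\lambda$ increases as $\lambda$ decreases. Its limit $v$ is lower semicontinuous and equals $1$ on $\{\bd\le r/2\}$. Letting $\lambda\downarrow0$ in $v^\lambda\ge(1-\lambda)e^{-\lambda t}P^k_tv^\lambda$ gives $P^k_tv\le v$ for all $k$ and $t$.

Thus $v(X_t)$ is a supermartingale for each subsystem. Approximate a bounded stopping time $\theta$ from above by discrete ones. Right continuity of $X$, lower semicontinuity of $v$ and Fatou's lemma give $\E^k_xv(X_\theta)\le v(x)$. Applying this between successive switches gives $\E v(X_{\theta\wedge\tau_n})\le v(x)$ for any signal, and hence $\E v(X_\theta)\le v(x)$ for admissible ones.

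Let $v_*=\inf_Ev$. Take the signal provided by \textbf{R} for $a=r/2$, let $\theta$ be the minimum of $t$ and the entrance time into $\{\bd\le r/2\}$, and let $t\to\infty$. We obtain
\[
v(x)\ge v_*+p(1-v_*).
\]
Taking the infimum over $x$ gives $v_*=1$. If $E$ is compact, $v$ attains its infimum, and the inequality is needed only at a minimizer. Dini's theorem gives the local uniformity.
\end{proof}

The next lemma gives a positive drift wherever waiting is strictly profitable.

\begin{lemma}\label{lem:drift}
Let $g\in\mathcal C$ and $\varphi=S^\lambda_kg$, and let $K$ be a compact subset of $\{\varphi>g,\ \varphi\ge1/2\}$. There is $\delta>0$ such that
\[
\E^k_x\varphi(X_\theta)\ge\varphi(x)+\tfrac38\lambda\,\E^k_x\theta
\]
for all $x\in K$ and all stopping times $\theta\le\delta\wedge\inf\{t:|X_t-x|\ge\delta\}$.
\end{lemma}

\begin{proof}
For $x\in K$, the supremum defining $\varphi(x)$ is attained at some $t_x\le\bar t:=\lambda^{-1}\log2$. By (P1) and uniform continuity on compact sets, there is $\delta>0$ such that
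\[
|P^k_sg(y)-P^k_tg(x)|<\min\big\{\tfrac18,\ \min_K(\varphi-g)\big\}
\]
whenever $x\in K$, $t\le\bar t$, $|s-t|\le\delta$ and $|y-x|\le\delta$. Taking $t=0$ and $y=x$ shows that $t_x>\delta$.

The process $\Xi_s=e^{-\lambda t_x}P^k_{t_x-s}g(X_s)$, $s\le\delta$, is a bounded nonnegative martingale with $\Xi_0=\varphi(x)$. For $s<\theta$ we have $\Xi_s\ge\varphi(x)-1/8\ge3/8$. The definition of $\varphi$ gives $\varphi(X_s)\ge e^{\lambda s}\Xi_s\ge(1+\lambda s)\Xi_s$. By optional stopping and Fubini's theorem,
\[
\E^k_x\varphi(X_\theta)\ge\varphi(x)+\lambda\E^k_x[\theta\,\Xi_\theta]=\varphi(x)+\lambda\E^k_x\int_0^\theta\Xi_s\dd s\ge\varphi(x)+\tfrac38\lambda\E^k_x\theta.\qedhere
\]
\end{proof}

A single value of $\lambda$ need not prevent escape to infinity, so we use a sequence. As $\lambda\downarrow0$, the continuous functions $4(1-S^\lambda_\bj\psi)+\lambda\ell$ decrease to $4(1-\sup_tP^\bj_t\psi)$. By \eqref{eq:l}, this limit is less than $1/2$ on the compact set $\{\bd\le l\}$. We can therefore fix $\lambda_0\in(0,1)$ with
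\begin{equation}\label{eq:l0}
4(1-S^{\lambda_0}_\bj\psi)+\lambda_0\ell<\tfrac12\quad\text{on }\{\bd\le l\}.
\end{equation}
For $n\ge1$, use Lemma~\ref{lem:one} to choose successively $\lambda_n\in(0,\lambda_{n-1}/2]$ such that
\begin{equation}\label{eq:Kn}
v_n:=v^{\lambda_n}>\tfrac34\quad\text{on }K_n:=\{\lambda_{n-1}\ell\le2n\}.
\end{equation}
The compact sets $K_n$ increase to $E$. Put $v_0=\psi$ and
\[
\varphi_{k,n}=S^{\lambda_n}_kv_n,\qquad U_{k,n}=n+4(1-\varphi_{k,n})+\lambda_n\ell .
\]
Level $n=0$ is reserved for mode $\bj$:
\[
U_\bj=\min_{n\ge0}U_{\bj,n},\qquad U_k=\min_{n\ge1}U_{k,n}\quad(k\ne\bj),\qquad U=\min_{k\in[m]}U_k .
\]
Since $U_{k,n}\ge n$, these minima locally involve finitely many terms, so they are continuous. Since $U\ge\min\{M+1,\lambda_M\ell\}$, the set $\{U\le M\}$ is compact for each $M\in\mathbb N$. Let $\tilde\eta$ be the piecewise linear function on $\R_+$ with $\tilde\eta(i)=\lambda_{i+1}$ for $i=0,1,\dots$, and put $\eta=\tilde\eta\circ U$. Then $0<\eta\le1/2$.

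\begin{definition}[Switching law $\sigma_*$]
The hysteresis law $\sigma_*$ is given by
\[
\Theta_k=\{U_k<U+\eta\},\qquad\Gamma_k=\{U_k=U\}.
\]
\end{definition}

On $\{\bd\le l\}$ we have $U_\bj<1/2$ by \eqref{eq:l0}, while $U_k\ge1$ for $k\ne\bj$. Consequently
\begin{equation}\label{eq:anchor}
\{\bd\le l\}\subset\Theta_\bj,\qquad\{\bd\le l\}\cap\Theta_k=\emptyset\quad(k\ne\bj).
\end{equation}

\begin{lemma}\label{lem:hit}
Under $\sigma_*$, the time $\zeta=\inf\{t:\bd(X_t)\le r\}$ is almost surely finite for every initial pair. If $E$ is compact, the expected number of switches in $[0,\zeta]$ is bounded uniformly over initial pairs.
\end{lemma}

\begin{proof}
There are three steps. We locate the level that attains $U_k$, derive a local drift inequality, and sum it along the closed loop.

\smallskip\noindent\emph{Step 1.} Let $x\in\Theta_k$ with $\bd(x)>r$, and let $n$ attain the minimum defining $U_k(x)$. We claim that
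\begin{equation}\label{eq:active}
n<U(x)+1,\qquad\varphi_{k,n}(x)>\tfrac12,\qquad\varphi_{k,n}(x)-v_n(x)\ge\lambda_n/4 .
\end{equation}
All functions in this step are evaluated at $x$. The first inequality follows from $n\le U_k<U+\eta$. It gives $n\le\lfloor U\rfloor+1$, so $\eta\le\lambda_{\lfloor U\rfloor+1}\le\lambda_n$.

Suppose that $\varphi_{k,n}\le1/2$. Let $i$ be the least integer greater than $n$ with $x\in K_i$. Since $\varphi_{k,i}\ge v_i>3/4$,
\[
U_{k,n}-U_{k,i}>(n+2+\lambda_n\ell)-(i+1+\lambda_i\ell)\ge n+1-i+\tfrac12\lambda_n\ell .
\]
The right side is nonnegative if $i=n+1$. If $i\ge n+2$, then $x\notin K_{i-1}$, so $\lambda_n\ell\ge\lambda_{i-2}\ell>2(i-1)$ and the right side is again nonnegative. This contradicts the choice of $n$ and proves the second inequality.

For $n=0$, the third inequality follows from the second because $\psi(x)=0$. For $n\ge1$, put $\varphi^*=\max_{k'}\varphi_{k',n}$. Then $v_n=(1-\lambda_n)\varphi^*$ by \eqref{eq:fix}. Moreover,
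\[
4(\varphi^*-\varphi_{k,n})=U_{k,n}-\min_{k'}U_{k',n}\le U_k-U<\eta\le\lambda_n .
\]
Hence $\varphi_{k,n}-v_n\ge\lambda_n\varphi^*-\lambda_n/4\ge\lambda_n/4$.

\smallskip\noindent\emph{Step 2.} Fix an integer $M\ge1$. Choose $\delta$ as in Lemma~\ref{lem:drift}, simultaneously for the finitely many compact sets
\[
\{U\le M,\ \varphi_{k,n}\ge\tfrac12,\ \varphi_{k,n}-v_n\ge\lambda_n/4\},\qquad k\in[m],\ 0\le n\le M.
\]
Let $x,k,n$ be as in Step 1 with $U(x)<M$. By \eqref{eq:active}, $n\le M$ and $x$ lies in the corresponding set. We have $U_k\le U_{k,n}$ everywhere, with equality at $x$. For $\theta$ as in Lemma~\ref{lem:drift}, that lemma and (P3) give
\begin{equation}\label{eq:local}
\E^k_xU_k(X_\theta)\le U_k(x)-\tfrac32\lambda_n\E^k_x\theta+\lambda_n\E^k_x\theta\le U_k(x)-\tfrac12\lambda_M\E^k_x\theta .
\end{equation}
This estimate includes a possible jump at time $\theta$, wherever it lands.

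\smallskip\noindent\emph{Step 3.} Put $Z_s=U_{u_s}(X_s)$ and $\xi=\inf\{s:U(X_s)\ge M\}$. Fix $t>0$ and let $T=t\wedge\zeta\wedge\xi$. Set $\theta_0=0$, and let $\theta_{i+1}$ be the minimum of four times: $T$, $\theta_i+\delta$, the first switching time after $\theta_i$, and $\inf\{s\ge\theta_i:|X_s-X_{\theta_i}|\ge\delta\}$. The paths are c\`adl\`ag and the switching times do not accumulate, so almost surely $\theta_i=T$ for large $i$.

On $\{\theta_i<T\}$, inequality \eqref{eq:local} applies conditionally on $\mathscr F_{\theta_i}$ to the interval $[\theta_i,\theta_{i+1}]$. If a switch occurs at $\theta_{i+1}$, the old mode has $U_k\ge U+\eta$ there and the new mode has $U_{k'}=U$. The switch thus lowers $Z$ by at least $\eta$. Summing over $i$ and using Fatou's lemma gives
\begin{equation}\label{eq:sum}
\E Z_T+\tfrac12\lambda_M\E T+\E\sum_{n:\,0<\tau_n\le T}\eta(X_{\tau_n})\le Z_0 .
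\end{equation}
Letting $t\to\infty$, we find that $\zeta\wedge\xi<\infty$ almost surely. Since $Z_\xi\ge M$, we also get $\PP(\xi<\zeta)\le Z_0/M$. Hence $\PP(\zeta=\infty)\le Z_0/M$ for every $M$.

If $E$ is compact, take $M>\max U$. Then $\xi=\infty$, $\eta\ge\lambda_{M+1}$ and $Z_0\le M+1$. By \eqref{eq:sum}, the expected number of switches in $[0,\zeta]$ is at most $1+(M+1)/\lambda_{M+1}$.
\end{proof}

We can now prove the characterization.

\begin{theorem}\label{thm:main}
Consider the classical or the quantum model, a nonempty compact target $\Tc$, and $\bj\in[m]$. A stabilizing hysteresis law anchored at $\bj$ exists if and only if {\rm\textbf{L}} and {\rm\textbf{R}} hold. In particular, a point can be stabilized by a hysteresis law if and only if {\rm\textbf{R}} holds and {\rm\textbf{L}} holds for some mode.

Under {\rm\textbf{L}} and {\rm\textbf{R}}, the law $\sigma_*$ is stabilizing and has the following properties for every initial pair.
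\begin{itemize}
\item[\rm(i)] Almost surely $\mathsf N<\infty$ and the last mode is $\bj$.
\item[\rm(ii)] Suppose that, from every initial state, subsystem $\bj$ has sample exponent at most $-\gamma$ almost surely on $\{\bd(X_t)\to0\}$. Then the closed loop has sample exponent at most $-\gamma$ almost surely.
\item[\rm(iii)] If $E$ is compact, then $\PP_{x,k}(\mathsf N\ge n)\le c_1e^{-c_2n}$, with $c_1,c_2>0$ independent of $(x,k)$.
\end{itemize}
For compact $E$, the constant $p$ in {\rm\textbf{R}} may be allowed to depend on $x$.
\end{theorem}

\begin{proof}
\emph{Necessity.} A stabilizing law generates admissible signals by Theorem~\ref{thm:well}, so \textbf{R} holds with $p=1$. Since $\Tc$ is compact and $\Theta_\bj$ is open, $\Lambda_a\subset\Theta_\bj$ for small $a$. From $(x,\bj)$, the closed loop coincides with subsystem $\bj$ until it leaves $\Lambda_a$. The event in \textbf{L} therefore has the same probability under $\PP^\bj_x$ and $\PP_{x,\bj}$, and \textbf{L} follows.

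\emph{Sufficiency.} By \eqref{eq:anchor}, $\sigma_*$ is anchored at $\bj$, and $u_t=\bj$ whenever $\bd(X_t)\le l$. Stability in probability thus follows from \textbf{L}. Let $A=\{\bd(X_t)\to0\}$. Lemma~\ref{lem:hit}, the strong Markov property at $\zeta$ and \eqref{eq:r} give $\PP_{x,k}(A)\ge1/2$ for all $(x,k)$. Hence $\PP_{x,k}(A\mid\mathscr F_t)\ge1/2$ for all $t$, and L\'evy's zero--one law gives $\PP_{x,k}(A)=1$.

On $A$ the mode is eventually $\bj$. Together with Theorem~\ref{thm:well}, this proves (i). On $\{\tau_n<\infty=\tau_{n+1},\ k_n=\bj\}$, the path after $\tau_n$ is that of subsystem $\bj$ restarted at $\tau_n$. These countably many events cover $\Omega$ up to a null set, which proves (ii).

If $E$ is compact, Lemma~\ref{lem:hit} and Markov's inequality give $n_0$ such that, from every initial pair, fewer than $n_0$ switches occur in $[0,\zeta]$ with probability at least $1/2$. By \eqref{eq:r}, $\PP_{x,k}(\mathsf N<n_0)\ge1/4$. The strong Markov property at $\tau_{n_0},\tau_{2n_0},\dots$ gives $\PP_{x,k}(\mathsf N\ge in_0)\le(3/4)^i$, which is (iii). The last assertion holds because \textbf{R} was used only in Lemma~\ref{lem:one}.
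\end{proof}

\subsection{Comparison with the Lyapunov hypotheses}

Let $E=\R^d$ and $\Tc=\{0\}$. The Lyapunov hypotheses of \cite[Theorem 3.6]{LG} provide nonnegative $C^2$ functions $\mathsf V,V$, constants $l_0,l_1,\delta>0$, and continuous nondecreasing functions $\mu_1,\mu_2,\nu:\R_+\to\R_+$ vanishing exactly at $0$, such that:
\begin{itemize}
\item[\textbf{H1}:] $\mu_1(|x|)\le\mathsf V(x)\le\mu_2(|x|)$ and $\Ac_\bj\mathsf V(x)\le-\nu(|x|)$ for $|x|\le l_0$;
\item[\textbf{H2}:] $\min_k\Ac_kV(x)<-\delta$ for $|x|\ge l_1$, where $\mu_2(l_1)<\mu_1(l_0)$.
\end{itemize}
Two further properties are used tacitly in \cite{LG}, and we state them explicitly below. Continuity of $\Ac_kV$ underlies the openness of the regions there. The lower bound on $\mathsf V$ at the exit point is used in Step 1 of \cite[Lemma 3.5]{LG}; it holds for arbitrary jumps if $\mathsf V\ge\mu_1(l_0)$ outside $\Lambda_{l_0}$.

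\begin{corollary}\label{cor:LG}
Assume {\rm\textbf{H1}} and {\rm\textbf{H2}}, that each $\Ac_kV$ is continuous, and that $\mathsf V\ge\mu_1(l_0)$ almost surely at the point where subsystem $\bj$ lands on leaving $\Lambda_{l_0}$. Then {\rm\textbf{L}} and {\rm\textbf{R}} hold. Hence $\sigma_*$ stabilizes the origin with finitely many switches almost surely, without the no-crossing assumption of \cite{LG}.
\end{corollary}

\begin{proof}
Run subsystem $\bj$ from $x\in\Lambda_{l_0}$ until its exit time $\theta$ from this ball. By It\^o's formula, $\mathsf V(X_{t\wedge\theta})$ is a nonnegative supermartingale and $\E\int_0^\theta\nu(|X_t|)\dd t\le\mathsf V(x)$. For $a\le l_0$, the path thus stays in $\Lambda_a$ with probability at least $1-\mathsf V(x)/\mu_1(a)$. On $\{\theta=\infty\}$, almost surely $\mathsf V(X_t)$ converges and $\liminf|X_t|=0$, so $X_t\to0$. This proves \textbf{L}. It also shows that from $|x|\le l_1$ the subsystem converges with probability at least $p=1-\mu_2(l_1)/\mu_1(l_0)>0$.

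The open sets $\Lambda_{l_1}\cup\{\Ac_kV<-\delta\}$ cover $\R^d$, so they are the regions of a hysteresis law. By Theorem~\ref{thm:well} and It\^o's formula, this law reaches $\{|x|\le l_1\}$ in mean time at most $V(X_0)/\delta$. Using mode $\bj$ from then on proves \textbf{R}.
\end{proof}

\begin{remark}[The improvement is strict]\label{rem:strict}
On $\R^2$, take no noise, Artstein's vector fields \cite{Art} $f_1=-f_2=(x_1^2-x_2^2,\,2x_1x_2)/(1+|x|^2)$, and $f_3(x)=-x(1-|x|)^+$. Mode $3$ satisfies \textbf{L}. Every point flows to $0$ under $f_1$ or $f_2$, so \textbf{R} holds.

However, \textbf{H1} forces $\bj=3$ and $l_1<l_0<1$. On the connected set $\{|x|\ge1\}$ we have $\Ac_3V=0$ and $\Ac_1V=-\Ac_2V$. So \textbf{H2} would give $\Ac_kV<-\delta$ on this whole set for a single $k\in\{1,2\}$. Each of these two modes has a forward orbit on the $x_1$-axis that stays in the set, which contradicts $V\ge0$. No choice of functions satisfies \textbf{H1} and \textbf{H2}.
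\end{remark}

\begin{remark}[Convergence in mean]
Theorem 3.6 of \cite{LG} also asserts GAS in mean. For compact $E$, Theorem~\ref{thm:main} gives $\E\,\bd(X_t)\to0$ by bounded convergence. We do not claim this for unbounded $E$, because it can fail even under \textbf{H1} and \textbf{H2}.

Take $m=d=1$ and $\dd X_t=f(X_t)\dd t+2X_t\dd W_t$. Let $f$ be odd and Lipschitz, with $f(x)=-3x$ on $[0,1]$, $f(x)=x$ on $[2,\infty)$, and $f(x)\le x$ in between. Then \textbf{H1} holds with $\mathsf V=x^2$. Condition \textbf{H2} holds with $V=|x|^{1/4}$, smoothed near $0$, since $\Ac V\le-V/8$ away from $0$. Yet for $x>2$, Girsanov's theorem gives $\E_x|X_t|\ge xe^t\,\PP(xe^{2W_s+3s}>2\ \forall s\ge0)\to\infty$.
\end{remark}

\section{Hysteresis switching for quantum stabilization}

Let $\HH=\HH_S\oplus\HH_R$ be an orthogonal decomposition into nonzero subspaces, with projections $\Pi_S$ and $\Pi_R$. Put $q(\rho)=\Tr(\Pi_R\rho)$ and $\Tc=\{\rho\in E:q(\rho)=0\}$. We use the standard trace-norm bounds
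\begin{equation}\label{eq:dist}
q(\rho)\le\bd(\rho)\le2\sqrt{q(\rho)}.
\end{equation}

\subsection{Invariant and locally stable subspaces}

A subspace is \emph{invariant} for mode $k$ if $e^{t\Fc_k}$ preserves the set of states supported in it for all $t\ge0$. Since $\E_\rho\rho_t=e^{t\Fc_k}\rho$, this is the same as almost sure invariance. By \cite{TV}, it holds if and only if $G_k,L_k,C_k,D_k$ map the subspace into itself.

Let $\Fc_k^*$ be the adjoint of $\Fc_k$ on the real space of Hermitian matrices. The \emph{observable space} $\Oc_k$ is the smallest subspace that contains $I$ and is stable under
\[
A\mapsto\Fc_k^*(A),\qquad A\mapsto C_k^*A+AC_k,\qquad A\mapsto D_k^*AD_k .
\]
The two tests are as follows.
\begin{itemize}
\item[\textbf{Q1}:] $\HH_S$ is invariant for mode $\bj$, and $\Pi_S\in\Oc_\bj+\operatorname{Ran}\Fc_\bj^*$.
\item[\textbf{Q2}:] No nonzero subspace of $\HH_R$ is invariant for all modes.
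\end{itemize}
By taking orthogonal complements, \textbf{Q2} says that the smallest subspace containing $\HH_S$ and stable under all $G_k^*,L_k^*,C_k^*,D_k^*$ is $\HH$. Both conditions are thus decided by rank computations in dimension at most $d^2$.

\begin{proposition}\label{prop:local}
For subsystem $\bj$ the following are equivalent:
\begin{itemize}
\item[\rm(a)] condition {\rm\textbf{L}};
\item[\rm(b)] condition {\rm\textbf{Q1}};
\item[\rm(c)] $\HH_S$ is invariant, and for every $\varepsilon>0$ there is $T>0$ such that
\begin{equation}\label{eq:sqrt}
\E_\rho\sqrt{q(\rho_T)}\le q(\rho)+\varepsilon\sqrt{q(\rho)}\qquad\text{for all }\rho\in E.
\end{equation}
\end{itemize}
If they hold, there is $\gamma>0$ such that, from every initial state, the sample exponent is at most $-\gamma$ almost surely on $\{\liminf_tq(\rho_t)=0\}$.
\end{proposition}

\begin{proof}
We omit the index $\bj$. Each condition implies invariance of $\HH_S$; for (a), apply \textbf{L} to points of $\Tc$. Invariance gives $e^{t\Fc^*}\Pi_S\ge\Pi_S$. Hence $q(\rho_t)$ and $\sqrt{q(\rho_t)}$ are supermartingales, and $e^{t\Fc^*}\Pi_S$ increases to a limit $B$ with $\Pi_S\le B\le I$ and $\Fc^*B=0$. We first note that
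\begin{equation}\label{eq:B}
\Pi_S\in\Oc+\operatorname{Ran}\Fc^*\iff B\in\Oc .
\end{equation}
Indeed, $e^{t\Fc^*}\Pi_S-\Pi_S\in\operatorname{Ran}\Fc^*$ for every $t$, so $B-\Pi_S\in\operatorname{Ran}\Fc^*$. Conversely, let $\Pi_S=A_1+\Fc^*A_2$ with $A_1\in\Oc$. The semigroup is bounded, so $B=\lim_tt^{-1}\int_0^te^{s\Fc^*}A_1\dd s\in\Oc$.

Since $\rho\mapsto\PP_\rho$ is affine, each event $A$ of the record determines a matrix $0\le M_A\le I$ with $\PP_\rho(A)=\Tr(M_A\rho)$. By Lemma~\ref{lem:obs}, $M_A\in\Oc$.

\smallskip\noindent(a)$\Rightarrow$(b). Let $A$ be the event that $\Tr(\Pi_R\Phi_nI)/\Tr(\Phi_nI)\to0$ along the integers, with $0/0:=1$. A positive definite state satisfies $cI\le\rho\le I$ for some $c>0$. By positivity of $\Phi_n$, $A$ then coincides $\PP_\rho$-almost surely with $\{q(\rho_n)\to0\}$. For such $\rho$, Fatou's lemma gives
\[
\Tr(M_A\rho)=\PP_\rho(q(\rho_n)\to0)\le\lim_n\E_\rho[1-q(\rho_n)]=\Tr(B\rho).
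\]
Thus $M_A\le B$. Letting $\rho$ tend to any $\alpha\in\Tc$ and using \textbf{L} gives $\Tr(M_A\alpha)=1$. Since $0\le M_A\le I$, this means that $M_A\ge\Pi_S$. Therefore $e^{t\Fc^*}\Pi_S\le e^{t\Fc^*}M_A\le B$, and $B=\lim_te^{t\Fc^*}M_A\in\Oc$. Now use \eqref{eq:B}.

\smallskip\noindent(b)$\Rightarrow$(c). By \eqref{eq:B} and Lemma~\ref{lem:obs}, there are $s>0$ and a bounded $\mathscr Y_s$-measurable variable $F$ with $\E_\rho F=\Tr(B\rho)$ for all $\rho$. Let $F_i$ be $F$ evaluated on the increments of the record over $[is,(i+1)s]$, and put $\bar F_n=n^{-1}\sum_{i=0}^{n-1}F_i$.

Under any $\PP_\rho$, the process $\beta_t=\Tr(B\rho_t)$ is a bounded martingale, with limit $\beta_\infty$. The variables $F_i-\beta_{is}$ are bounded martingale differences, so $\bar F_n\to\beta_\infty$ in $L^1$. Also, $\beta_t-1+q(\rho_t)=\Tr((B-\Pi_S)\rho_t)$ is nonnegative and its mean tends to $0$. Hence
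\begin{equation}\label{eq:est}
\E_\rho\big|1-\bar F_n-q(\rho_{ns})\big|\to0\qquad\text{for every }\rho\in E.
\end{equation}
Apply \eqref{eq:est} to the two states $I/d$ and $\alpha=\Pi_S/\Tr\,\Pi_S$, noting that $q(\rho_t)=0$ under $\PP_\alpha$. For $n$ large, $T=ns$ and $A=\{1-\bar F_n<\varepsilon^2/(8d)\}\in\mathscr Y_T$ satisfy
\[
\E_{I/d}[q(\rho_T)\mathbf 1_A]\le\frac{\varepsilon^2}{4d},\qquad\PP_\alpha(A^c)\le\frac{\varepsilon^2}{4d}.
\]

We extend these bounds to all states. First, $\E_\rho[q(\rho_T)\mathbf 1_A]=\Tr(R\rho)$, where $R=\E_\Q[\mathbf 1_A\Phi_T^*\Pi_R]$. Here $0\le R\le e^{T\Fc^*}\Pi_R\le\Pi_R$ and $\Tr R\le\varepsilon^2/4$, so $R\le(\varepsilon^2/4)\Pi_R$. Second, $M=M_{A^c}$ satisfies $\Tr(M\Pi_S)\le\varepsilon^2/4$, so the operator norm of $M^{1/2}\Pi_S$ is at most $\varepsilon/2$. In the Hilbert--Schmidt norm,
\[
\sqrt{\PP_\rho(A^c)}=\|M^{1/2}(\Pi_S+\Pi_R)\rho^{1/2}\|_2\le\varepsilon/2+\sqrt{q(\rho)}.
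\]
By the Cauchy--Schwarz inequality on $A$ and on $A^c$, and since $\E_\rho q(\rho_T)\le q(\rho)$,
\[
\E_\rho\sqrt{q(\rho_T)}\le\sqrt{\Tr(R\rho)}+\sqrt{q(\rho)\,\PP_\rho(A^c)}\le q(\rho)+\varepsilon\sqrt{q(\rho)}.
\]

\smallskip\noindent(c)$\Rightarrow$(a) \emph{and the rate.} Take $T$ for $\varepsilon=1/4$. Then $\E_\rho\sqrt{q(\rho_T)}\le\frac12\sqrt{q(\rho)}$ whenever $q(\rho)\le1/16$. Let $A_{i,n}$ be the event that $q(\rho_{i'T})\le1/16$ for all integers $i'\in[i,n)$. By the Markov property, $\E_\rho[\sqrt{q(\rho_{nT})}\mathbf 1_{A_{i,n}}]\le2^{i-n}$. The maximal inequality for nonnegative supermartingales gives
\[
\PP_\rho\Big(A_{i,n},\ \sup_{t\ge nT}\sqrt{q(\rho_t)}\ge(3/4)^n\Big)\le2^i(2/3)^n .
\]
By the Borel--Cantelli lemma and \eqref{eq:dist}, the sample exponent is at most $-\gamma:=-T^{-1}\log(4/3)$ almost surely on $\bigcup_iA_{i,\infty}$. Since $q(\rho_t)$ converges, this union contains $\{\liminf_tq(\rho_t)=0\}$ up to a null set. Finally, for $0<a\le1/16$, the event $\{\sup_tq(\rho_t)\le a\}$ is contained in $A_{0,\infty}$ and has probability at least $1-q(\rho)/a$. This proves \textbf{L}.
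\end{proof}

\subsection{Measurement-dependent switching strategies}

A \emph{word} is a finite, possibly empty, sequence $\pi=((k_1,t_1),\dots,(k_n,t_n))$ of modes and durations. Its mean effect on the state is $\Psi_\pi=e^{t_n\Fc_{k_n}}\cdots e^{t_1\Fc_{k_1}}$.

\begin{lemma}\label{lem:words}
Assume {\rm\textbf{Q2}} and let $\Delta>0$. There are $b\in(0,1)$ and a finite list of words, with all durations at least $\Delta$, such that every state $\rho$ satisfies $q(\Psi_\pi\rho)\le b$ for some $\pi$ in the list.
\end{lemma}

\begin{proof}
Let $\mathbb K$ be the intersection of the kernels of the positive semidefinite matrices $\Psi_\pi^*\Pi_S$, over all words with durations at least $\Delta$. The empty word gives $\mathbb K\subset\HH_R$. A state $\rho$ is supported in $\mathbb K$ if and only if $\Tr(\Pi_S\Psi_\pi\rho)=0$ for all these words. This expression is analytic in the durations, so it then vanishes for all words. The latter property is preserved when $\rho$ is replaced by $e^{t\Fc_k}\rho$. Hence $\mathbb K$ is invariant for all modes, and $\mathbb K=\{0\}$ by \textbf{Q2}.

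Finitely many of the kernels already have trivial intersection. The average of the corresponding matrices $\Psi_\pi^*\Pi_S$ is at least $(1-b)I$ for some $b\in(0,1)$, which proves the claim.
\end{proof}

The number $b$ may be close to $1$. This is enough, because \eqref{eq:sqrt} contracts $\sqrt q$ on $\{q\le b\}$ once $\varepsilon$ is small.

\begin{definition}[Switching law $\sigma_\Delta$]
Assume \textbf{Q1} and \textbf{Q2}, and take $b$ and the list from Lemma~\ref{lem:words}. Choose $\varepsilon>0$ with $\kappa:=\sqrt b+\varepsilon<1$, and $T$ as in \eqref{eq:sqrt}. Let $T_1$ be $\max\{T,\Delta\}$ plus the largest total duration of a listed word. Round $n\ge0$ is the interval $[nT_1,(n+1)T_1)$.
\begin{itemize}
\item If $q(\rho_{nT_1})\le b$, use mode $\bj$ throughout the round.
\item Otherwise, run the first listed word with $q(\Psi_\pi\rho_{nT_1})\le b$, and then use mode $\bj$ for the rest of the round.
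\end{itemize}
\end{definition}

This law uses a clock, so it is not a hysteresis law in the sense of Definition~\ref{def:law}. Its changes of mode are at least $\Delta$ apart. Let $\tau^*$ be the supremum of the times at which the mode changes, with $\sup\emptyset=0$.

\begin{theorem}\label{thm:quantum}
In the quantum model, a hysteresis law anchored at $\bj$ that stabilizes $\Tc$ exists if and only if {\rm\textbf{Q1}} and {\rm\textbf{Q2}} hold. In particular, a pure state can be stabilized by a hysteresis law if and only if {\rm\textbf{Q2}} holds and {\rm\textbf{Q1}} holds for some mode. Under {\rm\textbf{Q1}} and {\rm\textbf{Q2}}, with $\gamma$ as in Proposition~\ref{prop:local}:
\begin{itemize}
\item[\rm(i)] Under $\sigma_*$, the number of switches has a geometric tail and the sample exponent is almost surely at most $-\gamma$.
\item[\rm(ii)] For every $\Delta>0$, the law $\sigma_\Delta$ makes $\Tc$ stable in probability, with sample exponent almost surely at most $-\gamma$. There are $c_1,c_2>0$ such that, for all $\rho_0\in E$ and $t\ge0$,
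\[
\E\,\bd(\rho_t)+\PP(\tau^*>t)\le c_1e^{-c_2t}\sqrt{q(\rho_0)} .
\]
\item[\rm(iii)] Let $\sigma_\Delta$ take its decisions from the filter $\hat\rho_t=\Phi_tI/\Tr(\Phi_tI)$, which uses the record but not $\rho_0$. There are $c_3,c_4>0$ such that, for every true initial state, $\E\,\bd(\rho_t)+\PP(\tau^*>t)\le c_3e^{-c_4t}$. The true state has sample exponent almost surely at most $-\gamma$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Necessity.} Theorem~\ref{thm:main} gives \textbf{L} and \textbf{R}, and Proposition~\ref{prop:local} gives \textbf{Q1}. If a nonzero subspace of $\HH_R$ were invariant for all modes, a state supported in it would keep $q=1$ under every admissible signal. This contradicts \textbf{R}, so \textbf{Q2} holds.

\smallskip\noindent\emph{Proof of (ii).} Write $q_n=q(\rho_{nT_1})$. Let $q_n'$ be the value of $q$ at the end of the word in round $n$, with $q_n'=q_n$ if no word is run. In both cases,
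\[
\E[q_n'\mid\mathscr F_{nT_1}]\le\min\{q_n,b\}\le\sqrt{bq_n}.
\]
Mode $\bj$ then runs for a time at least $T$, which is known at the start of the round. Using \eqref{eq:sqrt}, the supermartingale property of $\sqrt q$ in mode $\bj$, and Jensen's inequality, we get
\[
\E[\sqrt{q_{n+1}}\mid\mathscr F_{nT_1}]\le\E\big[q_n'+\varepsilon\sqrt{q_n'}\,\big|\,\mathscr F_{nT_1}\big]\le\kappa\sqrt{q_n}.
\]
Thus $\E\sqrt{q_n}\le\kappa^n\sqrt{q_0}$. By Markov's inequality,
\begin{equation}\label{eq:tail}
\PP(\tau^*>nT_1)\le\sum_{i\ge n}\PP(q_i>b)\le\frac{\kappa^n}{1-\kappa}\sqrt{q_0/b}.
\end{equation}
If $q_n\le b$, then $\sqrt{q(\rho_t)}$ is a supermartingale during round $n$. Otherwise $\sqrt{q(\rho_t)}\le1\le\sqrt{q_n/b}$. For $t$ in round $n$ and $a>0$, it follows that
\[
\E\sqrt{q(\rho_t)}\le\kappa^n\sqrt{q_0/b},\qquad
\PP\Big(\sup_{s\in[nT_1,(n+1)T_1)}\sqrt{q(\rho_s)}\ge a\Big)\le\big(a^{-1}+b^{-1/2}\big)\kappa^n\sqrt{q_0}.
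\]
The first bound, \eqref{eq:dist} and \eqref{eq:tail} give the stated estimate. Summing the second bound over $n$ gives stability in probability. Almost surely the mode is eventually $\bj$ and $q_n\to0$. The bound on the sample exponent then follows from Proposition~\ref{prop:local}, applied to subsystem $\bj$ restarted at each time $nT_1$.

\smallskip\noindent\emph{Sufficiency and (i).} Part (ii) gives \textbf{R}. Proposition~\ref{prop:local} gives \textbf{L} and the hypothesis of Theorem~\ref{thm:main}(ii). Since $E$ is compact, Theorem~\ref{thm:main} gives both claims.

\smallskip\noindent\emph{Proof of (iii).} The signal is now a function of the record alone, so the switched linear flow $\Phi_t$ is the same for all initial states. Since $\rho_0\le I$, positivity of $\Phi_t$ gives
\[
\PP_{\rho_0}\le d\,\PP_{I/d},\qquad\E_{\rho_0}q(\rho_t)=\E_\Q\Tr(\Pi_R\Phi_t\rho_0)\le d\,\E_{I/d}\,q(\hat\rho_t).
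\]
It also gives $\Tr(\Phi_tI)\ge\Tr(\Phi_t\rho_0)>0$ almost surely under $\PP_{\rho_0}$, so the filter is well defined. Under $\PP_{I/d}$ the filter is the true state and (ii) applies. With \eqref{eq:dist} and Jensen's inequality, this proves the estimate. Again the mode is eventually $\bj$ and $q(\rho_{nT_1})\to0$ almost surely, so the bound on the sample exponent follows as in (ii).
\end{proof}

\begin{remark}
The necessity proofs use only admissibility, GAS, and the fact that a trajectory started near $\Tc$ follows mode $\bj$ until it leaves a fixed neighbourhood. Hence every system stabilized by the law $\sigma_2$ of \cite[Proposition 4.8]{LG} satisfies \textbf{Q1} and \textbf{Q2}.

The hypotheses of that proposition are strictly stronger, already for a qubit. Take $\Pi_S=\mathrm{diag}(1,0)$, $C_1=\mathrm{diag}(1,-1)$, $H_2=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, and all other operators zero. Then $\Pi_S=(I+C_1)/2\in\Oc_1$, and $H_2$ does not preserve $\HH_R$, so both tests hold. The state $\Pi_R$ is an equilibrium of mode $1$, so it lies outside the domain of any strict local Lyapunov function. At this state, \cite{LG} requires $\Tr(\Pi_R\Fc_k(\Pi_R))<0$ for some $k$, but this quantity vanishes for both modes.
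\end{remark}

\section{Conclusion}

For Lipschitz jump-diffusions and finite-dimensional SMEs, a target point can be stabilized by hysteresis switching exactly when one subsystem is locally asymptotically stable in probability and the neighbourhoods of the point are uniformly reachable. One region per subsystem and almost surely finitely many switches then suffice. The same holds for compact targets among anchored laws. For a quantum target subspace, the conditions are rank tests, and they imply exponential convergence.

We have not characterized laws that share a target set among several regions. The law $\sigma_\Delta$ tolerates an unknown initial state, but it assumes that the coefficients are known exactly, and we have not optimized its rate.

\appendix
\section{Appendix}

\paragraph{The observable space and the law of the record}
The following is a version of the observability criteria in \cite{vH,GPT}. We include a proof for the form used above. A mode is fixed and its index is omitted.

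\begin{lemma}\label{lem:obs}
For every event $A$ of the record, $M_A\in\Oc$. Moreover, $\Oc$ is spanned by the matrices $M_A$ with $A\in\bigcup_{t<\infty}\mathscr Y_t$.
\end{lemma}

\begin{proof}
Orthogonality refers to the trace inner product on Hermitian matrices. The space $\Oc^\perp$ is stable under the three coefficient maps of \eqref{eq:lin}. If $\varrho\in\Oc^\perp$, then $\Phi_t\varrho\in\Oc^\perp$, and $\Tr(\Phi_t\varrho)=0$ because $I\in\Oc$. The finite signed measure $A\mapsto\Tr(M_A\varrho)$ thus vanishes on every $\mathscr Y_t$, hence identically. This proves the first assertion.

Conversely, let $\varrho$ be orthogonal to $M_A$ for all $A\in\bigcup_t\mathscr Y_t$, and put $\varrho_t=\Phi_t\varrho$. Then $\Tr\varrho_t=0$ for all $t$, $\Q$-almost surely. Let $\mathcal V$ be the space of Hermitian matrices $O$ such that $\Tr(O\varrho_t)=0$ for all $t$, $\Q$-almost surely. It contains $I$. For $O\in\mathcal V$, both the drift and the predictable bracket of the martingale part of $\Tr(O\varrho_t)$ vanish. By \eqref{eq:lin} and right continuity,
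\[
\Tr(\Fc^*(O)\varrho_t)=\Tr((C^*O+OC)\varrho_t)=\Tr((D^*OD-O)\varrho_t)=0\quad\text{for all }t.
\]
So $\mathcal V$ is stable under the three maps defining $\Oc$, and $\Oc\subset\mathcal V$. Taking $t=0$ gives $\varrho\in\Oc^\perp$, which proves the second assertion.
\end{proof}

\end{document}
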